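# Minimax Optimal Online Ellipsoidal Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of the online linear ellipsoidal SVM (e-SVM), up to a universal constant, for every dimension $n$, parameter $\nu$ and horizon $T$. Momma et al. (2010) stated a regret bound logarithmic in $T$. We show that no algorithm satisfies it. The best valid bound we know of is the $O(\sqrt T/\nu)$ given by composite online optimization. We improve this to $O(\sqrt{WT})$ with $W=\min\{n^{3/2}/\nu,\ 1/(\sqrt n\,\nu^2)\}$, sharpen it for short horizons, and prove a matching lower bound in every regime. It follows that, for small $\varepsilon$ and a large training set of size $m$, an $\varepsilon$-approximate e-SVM requires reading $\Theta(\min\{m,W/\varepsilon^2\})$ examples.

**Keywords:** Ellipsoidal support vector machines, Online convex optimization, Minimax regret

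## 1. Introduction

A support vector machine (SVM) can be viewed as the center of the largest ball in the version space, and hence as an approximation to the Bayes point (Ruján (1997); Herbrich et al. (2001)). The ellipsoidal SVM of Momma et al. (2010) replaces the ball by an ellipsoid. Together with the weight vector $w$ it learns a matrix $B$, which sets the margin required of each example.

The main theorem of that paper concerns an online solver in the style of Pegasos (Shalev-Shwartz et al. (2007)). For instances of norm at most $R$, it asserts regret $O(n\ln(R/\nu)+(n+\nu^{-2})\ln T)$, from which an $\tilde O(1/\varepsilon)$ step count is derived. The proof of its Lemma 1 identifies the Bregman divergence of the loss with that of $-\ln|B|+\frac12\|w\|^2$. The loss, however, is piecewise linear in $w$, and Example 1 below shows that the asserted bounds fail for every algorithm.

General results in online convex optimization leave the true rate open. Logarithmic regret from strong or relative strong convexity (Hazan et al. (2007); Zhou et al. (2020)) needs the missing curvature. Composite mirror descent and dual averaging (Duchi et al. (2010); Xiao (2010)) do apply, and give $O(\sqrt T/\nu)$.

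The closest recent work is on small-loss bounds for nonsmooth losses. Gupta et al. (2026) introduced revocable metric updates for online inverse optimization, and Zhou (2026) reduced their cost. Sakaue (2026) extended them to convex Lipschitz losses. On the unit ball he obtained the minimax regret $\Theta(\sqrt n+n^{1/4}\sqrt L)$, where $L$ is the loss of the best comparator above the per-trial minima. That result does not settle e-SVM. Its upper bound needs bounded gradients, which the log-determinant lacks, and its lower bound ranges over all convex Lipschitz losses.

We find the exact order of the regret for all $n$, $\nu$, $R$ and $T$. For the upper bound, we learn $w$ by the method of Gupta et al. and Sakaue, and we learn $B$ by a rule with a dimension-free multiplicative guarantee. The homogeneity of the hinge term lets each learner absorb the other's error. For the lower bound, we place the ellipsoid in many narrow wedges, so that the learner must either guess where to put its center or lose volume.

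Section 2 normalizes the problem. Section 3 presents the algorithm and its guarantees, and Section 4 shows that they are optimal. Section 5 compares them with earlier bounds and recovers a logarithmic bound for a ridge-penalized objective. Section 6 concludes.

**Notation:** Examples are pairs $(x,y)\in\mathbb R^n\times\{-1,1\}$ with $0<\|x\|\le R$, where $R$ is known and $\|\cdot\|$ is the Euclidean norm. We write $|A|$ for the determinant, $\langle A,X\rangle=\operatorname{tr}(AX)$ for symmetric matrices, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The $i$-th unit vector is $e_i$.

## 2. Ellipsoidal support vector machine formulations

### 2.1 Primal formulation

Fix $\nu>0$. A hypothesis is a pair $\Xi=(B,w)$ in
$$\mathcal F=\{(B,w): B\succ0,\ \operatorname{tr}B\le 1/R,\ \|w\|\le1\},$$
and its loss on an example $(x,y)$ is
$$-\ln|B|+\frac{1}{\nu\|x\|}\left(x^\top Bx-y\,x^\top w\right)_+ . \tag{1}$$
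Let $f$ be the average of (1) over a training set of $m$ examples. Minimizing $f$ over $\mathcal F$ is Problem (14) of Momma et al. (2010).

### 2.2 Normalized formulation

Put $A=RB$, $u=yx/\|x\|$ and $r=\|x\|/R$. Every unit vector $u$ and every $r\in(0,1]$ can occur. Up to the additive constant $n\ln(nR)$, the loss (1) equals $\psi(A)+h(A,w)$, where
$$\psi(A)=-\ln|nA|,\qquad h(A,w)=\frac1\nu\left(r\,u^\top Au-u^\top w\right)_+ .$$
The feasible set becomes $\mathcal K=\{(A,w):A\succ0,\ \operatorname{tr}A\le1,\ \|w\|\le1\}$, so $R$ plays no further role. By the inequality of arithmetic and geometric means, $\psi\ge0$ on $\mathcal K$. Also $\psi(I/n)=0$.

## 3. Online linear e-SVM

### 3.1 Preliminaries

The Bregman divergence of $\psi$ is the Burg divergence $D(A,A')=\operatorname{tr}(AA'^{-1})-\ln|AA'^{-1}|-n$. Let $\chi(x)=x-1-\ln x$, which is convex and nonnegative. For diagonal $A'$ and $a>-1$, Hadamard's inequality and differentiation give
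$$D(A,A')\ge\sum_{l=1}^n\chi(A_{ll}/A'_{ll}),\qquad \min_{x>0}\{\chi(x)+ax\}=\ln(1+a). \tag{2}$$
For distributions $P,P'$ on a finite set we use the Hellinger bound on total variation (Tsybakov (2009), Section 2.4), together with an elementary inequality for $\gamma\in[0,1]$:
$$\mathrm{TV}(P^{\otimes T},P'^{\otimes T})^2\le T\sum_a\left(\sqrt{P(a)}-\sqrt{P'(a)}\right)^2,\qquad \left(\sqrt{1+\gamma}-\sqrt{1-\gamma}\right)^2\le2\gamma^2. \tag{3}$$

### 3.2 Problem

In trial $t$ the learner chooses $\Xi_t\in\mathcal F$ and then receives an example, whose loss (1) we call $f_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(\Xi_t)-\inf_{\Xi\in\mathcal F}\sum_{t=1}^Tf_t(\Xi).$$
The following example contradicts Theorems 1 and 2 and Corollary 3 of Momma et al. (2010).

**Example 1** Let $n=R=\nu=1$ and let every instance be $x=1$. Then
$$f_t(B,w)\ge-\ln B+B-y_tw\ge1-y_tw,$$
with equality when $B=1$. Under independent uniform labels, every learner has expected total loss at least $T$, while the best hypothesis has loss $T-|\sum_ty_t|$. By Khintchine's inequality, $\mathbf E\,\mathrm{Reg}_T\ge\sqrt{T/3}$.

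Next take two training sets whose labels have means $\pm\gamma$, where $\gamma=1/\lceil4\sqrt T\rceil$. On these sets $f(B,w)-\min f\ge\gamma(1\mp w)$. By (3), the two laws of $T$ sampled examples are within total variation $1/2$. So any hypothesis computed from the sample has expected error at least $\gamma/2\ge1/(10\sqrt T)$ on one of the two sets.

To state the correct rate, define
$$W=\min\left\{\frac{n^{3/2}}{\nu},\frac1{\sqrt n\,\nu^2}\right\},\qquad T_*=\max\{T,n^{3/2}\},\qquad \mathcal E(T)=n\ln\left(1+\frac1n\sqrt{\frac W{T_*}}\right).$$
We also use the abbreviations
$$\kappa=\frac1{n^2\nu},\qquad\tau=\frac{T_*}{n^{3/2}},\qquad\Gamma=\sqrt{\frac{\kappa\min\{1,\kappa\}}{\tau}},\qquad\Delta=n\min\{1,\kappa\},$$
in terms of which $\mathcal E(T)=n\ln(1+\Gamma)$.

### 3.3 Algorithm

Algorithm 1 is written in the normalized variables. Its matrix is a regularized leader, recomputed once per block of $n$ trials and changed by rank-one updates inside the block. The observed matrices are inflated by a factor $c>1$, which creates the slack needed to pay for the vector learner.

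Steps (e)–(g) are the revocable metric method of Gupta et al. (2026) and Sakaue (2026), with the projection correction of Cutkosky (2020). Our change is to store each metric update only with probability $p$. This keeps the list short even when $\eta$ is small.

**Algorithm 1** Minimax online e-SVM

1. If $T\le n^{3/2}$, predict $\big(I/(n(1+\kappa)),\,0\big)$ in every trial. Otherwise continue.
2. Set
$$\zeta=\min\{1,\tau/\kappa\},\quad \nu'=\frac\nu\zeta,\quad \eta=\frac15\sqrt{\frac{\max\{1,\zeta\kappa\}}\tau},\quad c=\frac{1+\eta}{(1-\eta)^2},\quad\lambda=\frac{4\sqrt n}\eta,$$
and choose $p\in\{1,\eta^2/4\}$. Let $S_1=\frac{2}{\eta\nu'}I$, $v_1=0$ and $\mathcal L=\emptyset$. At all times, $H=\lambda I+\sum_{i\in\mathcal L}\alpha_ig_ig_i^\top$.
3. For $t=1,\dots,T$:
   - (a) Let $j=\lceil t/n\rceil$ and $N_j=2n/\eta+jn$. If $t$ is the first trial of block $j$, let $\mu_j$ be the least $\mu\ge0$ with $N_j\operatorname{tr}\big((S_t+\mu I)^{-1}\big)\le1$.
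   - (b) Let $A_t=N_j(S_t+\mu_jI)^{-1}$ and $w_t=v_t/\max\{1,\|v_t\|\}$. Predict $(\zeta A_t,\zeta w_t)$.
   - (c) Receive $(u_t,r_t)$. Let $\sigma_t=1$ if $r_tu_t^\top A_tu_t>u_t^\top w_t$, and $\sigma_t=0$ otherwise.
   - (d) Let $X_t=\sigma_tr_tu_tu_t^\top/\nu'$, $S_{t+1}=S_t+cX_t$ and $d_t=-\sigma_tu_t$.
   - (e) If $\|v_t\|>1$ and $d_t^\top w_t<0$, let $g_t=d_t-(d_t^\top w_t)w_t$. Otherwise let $g_t=d_t$.
   - (f) Starting at $v_t$, move $v$ for one unit of time with velocity $-H^{-1}g_t$. Whenever $|g_i^\top(v-v_{i+1})|$ reaches $b_i$ for some $i\in\mathcal L$, delete $i$ from $\mathcal L$. Call the endpoint $v_{t+1}$.
   - (g) Let $s_t=g_t^\top(v_t-v_{t+1})$. If $s_t\ge\sqrt n/(2\eta T)$, then with probability $p$ insert $t$ into $\mathcal L$, with $\alpha_t=\eta^2/(4ps_t)$ and $b_t=4s_t/\eta$.

Note that $\eta\le1/5$. The predictions are feasible because $A_t$ is nonincreasing within a block. The path in step (f) is piecewise linear, with a deletion at each breakpoint. Step (a) is a Burg projection, which takes one eigendecomposition and one monotone scalar equation.

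### 3.4 Analysis

We state the guarantees here and prove them in Appendix A.

**Theorem 1** *For all $n,T\ge1$ and $\nu,R>0$, Algorithm 1 with $p=1$ is deterministic and satisfies, on every sequence of examples,*
$$\mathrm{Reg}_T\le100\,T\mathcal E(T)\le100\sqrt{WT}.$$
*With $p=\eta^2/4$, the same bound holds in expectation for every fixed sequence. In that case the algorithm uses $O(n^2\ln(2n+1/\nu))$ amortized arithmetic operations per trial, plus one Burg projection every $n$ trials.*

If $T$ is unknown, restarting with horizons $1,2,4,\dots$ multiplies the bound by less than $4$. Averaging the predictions gives a solver for the training problem.

**Theorem 2** *Run Algorithm 1 on $T$ examples drawn independently and uniformly from the training set, and let $\bar\Xi=\frac1T\sum_t\Xi_t$. Then*
$$\mathbf E f(\bar\Xi)\le\inf_{\Xi\in\mathcal F}f(\Xi)+100\,\mathcal E(T).$$

The stopping time can therefore be fixed in advance.

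**Corollary 3** *For every $\varepsilon>0$, the expected error of $\bar\Xi$ is at most $\varepsilon$ when $T=\lceil10^4\,W/\varepsilon^2\rceil$.*

## 4. Lower bounds

The next theorem covers every randomized algorithm, including those that choose adaptively which examples to read and have unlimited computing time.

**Theorem 4** *Let $n,T\ge1$ and $\nu,R>0$.*

*(i) Let $m\ge2^{16}T_*$. For every algorithm that reads at most $T$ examples and outputs $\hat\Xi\in\mathcal F$, there is a training set of size $m$ with*
$$\mathbf Ef(\hat\Xi)\ge\inf_{\Xi\in\mathcal F}f(\Xi)+10^{-4}\,\mathcal E(T).$$

*(ii) For every online learner, there is a sequence of examples with $\mathbf E\,\mathrm{Reg}_T\ge10^{-4}\,T\mathcal E(T)$.*

**Corollary 5** *Let $\varepsilon\le10^{-5}\Delta$ and $m\ge2^{16}n^{3/2}$. The number of examples that must be read to guarantee expected error at most $\varepsilon$ is $\Theta(\min\{m,W/\varepsilon^2\})$.*

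By Theorems 1 and 4, the minimax regret is $\Theta(T\mathcal E(T))$ with universal constants. Table 1 lists its regimes.

**Table 1:** Minimax regret of online linear e-SVM.

| Parameter | Horizon | Order of the regret |
|---|---|---|
| any $\nu$ | $T\le n^{3/2}$ | $nT\ln\big(1+\frac1{n^2\nu}\big)$ |
| $\nu\ge n^{-2}$ | $T>n^{3/2}$ | $n^{-1/4}\sqrt T/\nu$ |
| $\nu<n^{-2}$ | $n^{3/2}<T\le\frac1{\sqrt n\,\nu}$ | $nT\ln\big(1+\frac1{\sqrt n\,\nu T}\big)$ |
| $\nu<n^{-2}$ | $T>\frac1{\sqrt n\,\nu}$ | $n^{3/4}\sqrt{T/\nu}$ |

## 5. Comparison with earlier bounds

### 5.1 Comparison against composite methods

The hinge term is $(\sqrt2/\nu)$-Lipschitz and $\mathcal K$ has constant diameter. This is the origin of the $O(\sqrt T/\nu)$ bound for the methods of Duchi et al. (2010) and Xiao (2010). Theorem 1 improves its order by a factor of at least
$$\max\{n^{1/4},\ n^{-3/4}\nu^{-1/2}\}.$$
A weighted geometric mean of the two terms defining $W$ gives $W\le\nu^{-7/4}$. The regret is therefore $O(\nu^{-7/8}\sqrt T)$ in every dimension. For $\nu\le1$, Theorem 4 with $n=\lceil\nu^{-1/2}\rceil$ and large $T$ shows that the exponent $7/8$ is optimal.

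### 5.2 Comparison against the logarithmic bound

For $\varepsilon\ge W\nu^2=\min\{n^{3/2}\nu,n^{-1/2}\}$, the count $W/\varepsilon^2$ is at most the term $1/(\nu^2\varepsilon)$ in the count asserted by Momma et al. (2010). As $\varepsilon\to0$, Corollary 5 shows that $W/\varepsilon^2$ cannot be beaten without reading a constant fraction of the training set.

The curvature assumed in their proof is present if the loss is changed to $f_t+\frac12\|w\|^2$. For that loss, standard strongly convex methods give $O(\nu^{-2}(1+\ln T))$ (Xiao (2010)). Our analysis improves this as well.

**Theorem 6** *Let $\nu\le1$. For the losses $f_t+\frac12\|w\|^2$, a deterministic learner attains regret*
$$O\left(\nu^{-2}\ln\left(1+\nu^2\sqrt{WT}\right)\right).$$

This bound has no $n\ln(R/\nu)$ term and no $n\ln T$ term. Its logarithmic growth begins only at $T=1/(W\nu^4)\ge\sqrt n/\nu^2$.

## 6. Conclusion

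We replaced the logarithmic regret claim for online linear e-SVM by upper and lower bounds that match in all parameters. We also determined how many examples an approximate solver must read. The constants have not been optimized, and we do not claim that Theorem 6 is tight. The bias term and the kernel formulation remain to be treated.

## Appendix A. Proofs

We work in the normalized variables. Write $Z=(A,w)$, and let $h_t$ be the hinge term of trial $t$. Four lemmas prepare the proof of Theorem 1.

**Lemma 1** *Let $h\ge0$ be continuous on the closure of $\mathcal K$. Suppose that $h(sZ)\le s\,h(Z)$ for $0<s\le1$ and that $h(I/n,0)\le1/(n\nu)$. Then $\psi+h$ has a minimizer $Z=(A,w)$ on $\mathcal K$, and it satisfies $\psi(A)\le1/(n\nu)$ and $h(Z)\le\Delta$.*

**Proof** A minimizer exists because $\psi(A)\to\infty$ as $A$ approaches a singular matrix. Comparison with $(I/n,0)$ gives $\psi(A)+h(Z)\le1/(n\nu)=n\kappa$, and both terms are nonnegative. Comparison with $sZ$ gives $(1-s)h(Z)\le-n\ln s$. Letting $s\uparrow1$ yields $h(Z)\le n$. ■

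Lemmas 2–4 concern the iterates $Z_t=(A_t,w_t)$ before multiplication by $\zeta$, and they hold for any $\eta\in(0,1/5]$. In these three lemmas we write $\nu$ for $\nu'$, and we define $h_t$ and $\Delta$ with this value.

**Lemma 2** *For every $A\succ0$ with $\operatorname{tr}A\le1$,*
$$\sum_{t=1}^T\left[\psi(A_t)+\frac{1+\eta}{1-\eta}\langle A_t,X_t\rangle\right]\le\sum_{t=1}^T\big[\psi(A)+\langle A,X_t\rangle\big]+5\eta T\Delta+\frac{4+\eta}{\eta\nu}.$$

**Proof** We use a follow-the-leader argument with a log-determinant potential (cf. Hazan et al. (2007)). Put $a_t=\langle A_t,X_t\rangle$ and $N_0=2n/\eta$. Since $\eta\le1/5$, we have $c\le1+5\eta\le2$. Define
$$\Phi(N,S)=\min_{A\succ0,\ \operatorname{tr}A\le1}\{N\psi(A)+\langle A,S\rangle\}.$$

Fix a block $j$, consisting of the trials $t_0\le t<t_1$. The Lagrangian relaxation
$$\Lambda(S)=\min_{A\succ0}\{N_j\psi(A)+\langle A,S\rangle+\mu_j(\operatorname{tr}A-1)\}$$
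is at most $\Phi(N_j,S)$. Its minimizer is $N_j(S+\mu_jI)^{-1}$, so $\Lambda(S)$ equals $N_j\ln|S+\mu_jI|$ plus a term independent of $S$. The choice of $\mu_j$ ensures feasibility and complementary slackness at $t_0$. Thus $A_{t_0}$ attains $\Phi(N_j,S_{t_0})$, and
$$\Lambda(S_{t_0})=\Phi(N_j,S_{t_0})\ge\Phi(N_{j-1},S_{t_0})+n\psi(A_{t_0}).$$

Since $X_t$ has rank at most one,
$$\ln|S_{t+1}+\mu_jI|-\ln|S_t+\mu_jI|=\ln(1+ca_t/N_j). \tag{4}$$
Moreover $ca_t/N_j\le\eta$, because $S_t\succeq\frac2{\eta\nu}I$ and $\operatorname{tr}X_t\le1/\nu$. Using $\ln(1+x)\ge x-x^2/2$, we get
$$\Phi(N_j,S_{t_1})\ge\Lambda(S_{t_1})\ge\Phi(N_{j-1},S_{t_0})+n\psi(A_{t_0})+\left(1-\frac\eta2\right)c\sum_{t_0\le t<t_1}a_t.$$
Equation (4) also shows that $\psi(A_t)\le\psi(A_{t_0})+\frac c{N_j}\sum_{t_0\le i<t_1}a_i$ throughout the block. The block has at most $n$ trials, $\psi\ge0$, and $n/N_j\le\eta/2$. Hence
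$$\sum_{t_0\le t<t_1}\big[\psi(A_t)+(1-\eta)ca_t\big]\le\Phi(N_j,S_{t_1})-\Phi(N_{j-1},S_{t_0}).$$
Sum over the blocks and use $\Phi\ge0$. The left side of the lemma is then at most $\Phi(N,S_{T+1})$, where $N=N_{\lceil T/n\rceil}\le T+n+2n/\eta$.

Let $\bar X=\frac1T\sum_tX_t$, and let $\bar A$ minimize $\psi(A)+\langle A,\bar X\rangle$ subject to $\operatorname{tr}A\le1$. Lemma 1 gives $\psi(\bar A)\le1/(n\nu)$ and $\langle\bar A,\bar X\rangle\le\Delta$. Evaluating at $\bar A$,
$$\Phi(N,S_{T+1})\le T\big[\psi(\bar A)+\langle\bar A,\bar X\rangle\big]+(c-1)T\Delta+\frac{1+2/\eta}\nu+\frac2{\eta\nu}.$$
The optimality of $\bar A$ completes the proof. ■

Let $\phi(x)=x-\eta|x|$. This function is increasing, positively homogeneous and $2$-Lipschitz. For $p=1$, the next lemma is Theorem 2 of Sakaue (2026) up to constants and details of the update. We prove it in order to cover $p<1$. The treatment of surviving indices is that of Gupta et al. (2026).

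**Lemma 3 (Cf. Gupta et al. (2026); Sakaue (2026))** *Suppose $\|d_t\|\le1$ for all $t$. For every fixed $w$ with $\|w\|\le1$,*
$$\mathbf E\sum_{t=1}^T\phi\big(d_t^\top(w_t-w)\big)\le\frac{7\sqrt n}\eta.$$
*For $p=1$, the inequality holds without the expectation.*

**Proof** Step (e) gives $\|g_t\|\le1$ and $d_t^\top(w_t-w)\le g_t^\top(v_t-w)$. Indeed, when the correction is made, $g_t^\top v_t=0$ and
$$-g_t^\top w=-d_t^\top w+(d_t^\top w_t)(w_t^\top w)\ge d_t^\top(w_t-w).$$
Otherwise $g_t=d_t$ and $d_t^\top v_t\ge d_t^\top w_t$.

Put $z_t=g_t^\top(v_{t+1}-w)$. The number $s_t$ is the integral of $g_t^\top H^{-1}g_t$ over the move, so $s_t\ge0$ and
$$\phi\big(d_t^\top(w_t-w)\big)\le\phi(z_t+s_t)\le\phi(z_t)+2s_t. \tag{5}$$

For an inserted index $i$, let $\delta_i=g_i^\top(v-v_{i+1})$ while $i\in\mathcal L$, and freeze $\delta_i$ when $i$ is deleted. Then $|\delta_i|\le b_i$, with equality after deletion. Consider the potential
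$$V=\frac\lambda2\|v-w\|^2+\sum_{i\text{ inserted}}\alpha_i\left(\frac{\delta_i^2}2+\delta_iz_i\right).$$
Insertions and deletions do not change $V$. For $i\in\mathcal L$ we have $\delta_i+z_i=g_i^\top(v-w)$. During trial $t$, therefore,
$$\dot V=(v-w)^\top H\dot v=-g_t^\top(v-w)\le-z_t,$$
since $g_t^\top v$ is nonincreasing along the move. Initially $V\le\lambda/2$. Also $\alpha_ib_i=\eta/p$ and $\alpha_ib_i^2/2=2s_i/p$. With $\mathcal L$ denoting the final list, it follows that
$$\sum_tz_t\le\frac\lambda2+\frac1p\sum_{i\text{ inserted}}(\eta|z_i|-2s_i)+\frac2p\sum_{i\in\mathcal L}s_i. \tag{6}$$

To bound the last sum, let $\bar H_i=\lambda I+\sum_{l\in\mathcal L,\,l<i}\alpha_lg_lg_l^\top$ for $i\in\mathcal L$. All these terms were present throughout trial $i$, so $\bar s_i:=g_i^\top\bar H_i^{-1}g_i\ge s_i$. By the Sherman–Morrison formula and $\|g_i\|\le1$, adding $\alpha_ig_ig_i^\top$ to $\bar H_i$ lowers the trace of the inverse by
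$$\frac{\alpha_i\|\bar H_i^{-1}g_i\|^2}{1+\alpha_i\bar s_i}\ge\frac{\alpha_i\bar s_i^2}{1+\alpha_i\bar s_i}\ge\frac{\alpha_is_i^2}{1+\alpha_is_i}=\frac{s_i}{1+4p/\eta^2}\ge\frac{\eta^2s_i}{8p}.$$
These decreases total at most $n/\lambda$. The last term of (6) is thus at most $16n/(\lambda\eta^2)=4\sqrt n/\eta$.

Both $z_t$ and $s_t$ are determined before the coin of trial $t$ is tossed. The trials below the threshold of step (g) contribute at most $\sqrt n/\eta$ to $\sum_t2s_t$. So the middle term of (6) has expectation at most
$$\mathbf E\sum_t(\eta|z_t|-2s_t)+\frac{\sqrt n}\eta,$$
and for $p=1$ no expectation is needed. Since $\lambda/2=2\sqrt n/\eta$, we obtain $\mathbf E\sum_t[\phi(z_t)+2s_t]\le7\sqrt n/\eta$. Now apply (5). ■

**Lemma 4** *The iterates $Z_t$ have regret at most $8\eta T\Delta+13\sqrt n/(\eta\nu)$ for the losses $\psi+h_t$. For $p<1$, this holds in expectation on each fixed sequence.*

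**Proof** Let $Z^*=(A^*,w^*)$ minimize the total loss. Lemma 1, applied to $\frac1T\sum_th_t$, gives $\sum_th_t(Z^*)\le T\Delta$. Put
$$a_t=\langle A_t,X_t\rangle,\qquad a_t^*=\langle A^*,X_t\rangle,\qquad\rho_t=d_t^\top(w_t-w^*).$$
The pair $(X_t,d_t/\nu)$ is a subgradient of $h_t$ at $Z_t$, so
$$\rho_t/\nu\ge\big(h_t(Z_t)+a_t^*\big)-\big(h_t(Z^*)+a_t\big). \tag{7}$$
Both brackets are nonnegative, and $\phi(x-y)\ge(1-\eta)x-(1+\eta)y$ for $x,y\ge0$. Applying $\phi$ to (7) yields
$$h_t(Z_t)\le\frac{1+\eta}{1-\eta}\big(h_t(Z^*)+a_t\big)-a_t^*+\frac{\phi(\rho_t)}{(1-\eta)\nu}.$$
Add $\psi(A_t)$, sum over $t$, and use Lemma 2 with $A=A^*$ and Lemma 3 with $w=w^*$. The regret is at most
$$\frac{2\eta}{1-\eta}T\Delta+5\eta T\Delta+\frac{4+\eta}{\eta\nu}+\frac{7\sqrt n}{(1-\eta)\eta\nu}.$$
The claim follows from $\eta\le1/5$. ■

### Proof of Theorem 1

From here on, $\nu$ has its original meaning. The inequality $T\mathcal E(T)\le\sqrt{WT}$ follows from $\ln(1+x)\le x$ and $T_*\ge T$.

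Suppose $T\le n^{3/2}$, so that $\tau=1$. Normalized losses are nonnegative, and the learner's loss in each trial is at most
$$n\ln(1+\kappa)+\frac{n\kappa}{1+\kappa}\le2n\ln(1+\kappa)\le4\mathcal E(T).$$
The last step uses $1+\kappa\le(1+\Gamma)^2$.

Suppose $T>n^{3/2}$. The loss of $\zeta Z_t$ is at most $n\ln(1/\zeta)+\psi(A_t)+\zeta h_t(Z_t)$. The function $\zeta h_t$ is the hinge term for $\nu'$, and $\zeta h_t\le h_t$ at every comparator. Put $\kappa'=\zeta\kappa$, so that $\sqrt n/\nu'=nT\kappa'/\tau$. Lemma 4 gives, in expectation when $p<1$,
$$\frac{\mathrm{Reg}_T}{nT}\le\ln\frac1\zeta+8\eta\min\{1,\kappa'\}+\frac{13\kappa'}{\eta\tau}\le\ln\frac1\zeta+67\sqrt{\frac{\kappa'\min\{1,\kappa'\}}\tau}.$$
If $\kappa\le\tau$, then $\zeta=1$ and $\Gamma\le1$, and the right side is $67\Gamma\le97\ln(1+\Gamma)$. If $\kappa>\tau$, then $\kappa'=\tau$, $\Gamma>1$ and $\zeta=\Gamma^{-2}$, and the right side is $2\ln\Gamma+67\le99\ln(1+\Gamma)$. This proves the regret bound.

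The same bound holds if the run is stopped early. Since $\sqrt T\,\mathcal E(T)$ is nondecreasing, $\sum_{2^j\le T}2^j\mathcal E(2^j)<4T\mathcal E(T)$. This justifies the remark on unknown horizons.

It remains to count operations for $p=\eta^2/4$. We bound the length $\ell$ of the list at any moment by the determinant argument of Gupta et al. (2026). Add the listed terms to $\lambda I$ in order of insertion. As in Lemma 3, $\bar s_i\ge s_i$, so each term multiplies the determinant by $1+\alpha_i\bar s_i\ge2$. The threshold in step (g) gives
$$\frac{\alpha_i}\lambda\le\frac{\eta^2T}{2n}\le\sqrt n\max\{1,\kappa\}\le n+\frac1\nu.$$
Comparing the determinant with the trace yields $2^{\ell/n}\le1+(n+1/\nu)\ell/n$. Hence $\ell=O(n\ln(2n+1/\nu))$.

Each index is deleted at most once, so the paths in step (f) have at most $2T$ linear pieces in total. Each piece costs $O(n^2+n\ell)$. Each rank-one update of $H^{-1}$ or $A_t$ costs $O(n^2)$. ■

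### Proof of Theorem 2 and Corollary 3

This is the usual online-to-batch conversion (Cesa-Bianchi et al. (2004)). The function $f$ is convex, and $\Xi_t$ is independent of the $t$-th example. So for every $\Xi\in\mathcal F$,
$$\mathbf Ef(\bar\Xi)-f(\Xi)\le\frac1T\,\mathbf E\sum_t\big[f_t(\Xi_t)-f_t(\Xi)\big]\le\frac{\mathbf E\,\mathrm{Reg}_T}T. \tag{8}$$
Apply Theorem 1 conditionally on the sampled sequence. The corollary follows from $\mathcal E(T)\le\sqrt{W/T}$. ■

### Proof of Theorem 4

We use a hypercube of distributions, as in Assouad's method (Tsybakov (2009)). Let $k=\max\{1,\lfloor n/2\rfloor\}\ge n/3$, and pair each coordinate $i\le k$ with $i'=i+k$. When $n=1$, all terms involving $i'$ are omitted. Let $q>0$ and $\gamma\in(0,1]$ satisfy
$$3n^{3/2}q\le1,\qquad Tq\gamma^2\le\frac1{256},\qquad mq\gamma^2\ge2. \tag{9}$$
Fix a small $r_0\in(0,1]$. Draw $\theta$ uniformly from $\{-1,1\}^k$, and then draw $m$ independent examples from the following distribution $P_\theta$.

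| Type | $u$ | $r$ | Probability |
|---|---|---|---|
| wedge $(i,\pm)$ | $e_i/\sqrt n\pm\sqrt{1-1/n}\;e_{i'}$ | $1$ | $\sqrt n\,q/2$ for each sign |
| negative $i$ | $-e_i$ | $r_0$ | $q(1+\gamma\theta_i)$ |
| positive $i$ | $e_i$ | $r_0$ | $q(1-\gamma\theta_i)$ |
| filler | $e_1$ | $r_0$ | $1-k(\sqrt n+2)q$ |

We reveal the type of each example that is read, which can only help the algorithm. Given $\theta$ the examples are independent and identically distributed, and the objective is symmetric in them. We may therefore assume that exactly the first $T$ are read.

Let $\mathcal O$ consist of these observations and the algorithm's random choices. Let $\hat Z=(\hat A,\hat w)$ be the output and $F$ the normalized training objective. Define
$$M=\frac q{\nu\sqrt n},\qquad c_i=\frac1n,\qquad c_{i'}=1-\frac1n,\qquad\beta_i(A)=n\,(c_iA_{ii}+c_{i'}A_{i'i'}),$$
and set $c_l=0$ for any remaining coordinate.

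**Lemma 5** *There are $\mathcal O$-measurable variables $Y_i\in[0,1]$ with $\mathbf EY_i\le\gamma/8$ such that*
$$\mathbf E[F(\hat Z)\mid\mathcal O]\ge\psi(\hat A)+M\sum_{i=1}^k(1-Y_i)\beta_i(\hat A). \tag{10}$$
*Moreover, let $A$ be diagonal and feasible, depend only on $\theta$, and satisfy $\beta_i(A)\le1$ for all $i$. Then*
$$\mathbf E[\min F\mid\theta]\le\psi(A)+M\sum_{i=1}^k\big(1-\gamma\mathbf 1[\theta_i=-1]\big)\beta_i(A)+\frac{r_0}\nu. \tag{11}$$

**Proof** For a type $a$, put $\bar P(a)=\mathbf EP_\theta(a)$. Let $\pi_a$ be the conditional expectation, given $\mathcal O$, of the fraction of training examples of type $a$. Let $Y_i$ be the largest of $(1-\pi_a/\bar P(a))_+$ over the two wedge types and the negative type of pair $i$.

By convexity, the average of $(u^\top Au-u^\top w)_+$ over the two wedge types is at least $(\beta_i(A)-\sqrt n\,w_i)_+/n$. For the negative type, $(r_0A_{ii}+w_i)_+\ge(w_i)_+$. These three types therefore contribute at least
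$$M(1-Y_i)\left[(\beta_i(\hat A)-\sqrt n\,\hat w_i)_++(\sqrt n\,\hat w_i)_+\right]\ge M(1-Y_i)\beta_i(\hat A).$$
This proves (10).

To bound $\mathbf EY_i$, let $K_a$ count the examples of type $a$ that were read. Then
$$\pi_a=\mathbf E\left[P_\theta(a)+\frac{K_a-TP_\theta(a)}m\;\Big|\;\mathcal O\right].$$
The variable $K_a-TP_\theta(a)$ has mean zero and variance at most $T\bar P(a)$. Its negative part thus has mean at most $\frac12\sqrt{T\bar P(a)}$. With $\bar\theta_i=\mathbf E[\theta_i\mid\mathcal O]$, Jensen's inequality and (9) give
$$\mathbf EY_i\le\gamma\,\mathbf E(\bar\theta_i)_-+\left(\frac12+\sqrt2\right)\frac{\sqrt T}{m\sqrt q}\le\frac\gamma2\,\mathbf E|\bar\theta_i|+\frac\gamma{16}.$$
Revealing the other coordinates of $\theta$ can only increase $\mathbf E|\bar\theta_i|$. Given those coordinates, this quantity is the total variation distance between the laws of the observations under $\theta_i=1$ and $\theta_i=-1$. By (3) it is at most $\sqrt{4Tq\gamma^2}\le1/8$. Hence $\mathbf EY_i\le\gamma/8$.

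For (11), take $w_i=\beta_i(A)/\sqrt n$ when $\theta_i=-1$, and set all other coordinates to zero. Then $\|w\|^2\le k/n\le1$. If $\theta_i=1$, the wedge types of pair $i$ cost $M\beta_i(A)$ in expectation. If $\theta_i=-1$, they cost nothing, and the term $w_i$ in the negative type costs $M(1-\gamma)\beta_i(A)$. All other contributions to the hinge term total at most $r_0/\nu$. ■

**Lemma 6** *Let $G=\mathbf E[F(\hat Z)-\min F]+r_0/\nu$.*

*(a) If $M\le1/2$, then $G\ge nM\gamma/30$.*

*(b) If $\gamma=1$ and $M\ge64$, then $G\ge n\ln(1+M)/24$.*

**Proof** (a) Put $M'=M(1-\gamma/2)$. Let $A^\circ$ minimize $J(A)=\psi(A)+M'\sum_i\beta_i(A)$ subject to $\operatorname{tr}A\le1$. By the KKT conditions, $A^\circ$ is diagonal, with $nA^\circ_{ll}=1/(\mu+M'c_l)$ for a multiplier $\mu\ge0$. If $\mu>1$, the trace constraint would be slack, contradicting complementary slackness. So $\mu\le1$, and all the $\beta_i(A^\circ)$ equal one number $\beta^\circ\ge2/3$. Also $J(A^\circ)\le J(I/n)=M'k$ gives $\beta^\circ\le1$. Averaging (11) over $\theta$,
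$$\mathbf E\min F\le J(A^\circ)+r_0/\nu.$$

First-order optimality and (2) give
$$J(\hat A)-J(A^\circ)\ge D(\hat A,A^\circ)\ge\sum_l\chi(\hat A_{ll}/A^\circ_{ll})\ge\sum_i\chi\big(\beta_i(\hat A)/\beta^\circ\big).$$
The last step holds because $\beta_i(\hat A)/\beta^\circ$ is a convex combination of the ratios for $l=i$ and $l=i'$.

Put $a=M\beta^\circ\le1/2$. Since $M(1-Y_i)=M'+M(\gamma/2-Y_i)$, inequalities (10) and (2) imply
$$G\ge\sum_i\mathbf E\ln\big(1+a(\gamma/2-Y_i)\big).$$
The logarithm is $2$-Lipschitz on $[1/2,\infty)$, so each term is at least
$$\ln(1+a\gamma/2)-2a\,\mathbf EY_i\ge\frac{2a\gamma}5-\frac{a\gamma}4\ge\frac{M\gamma}{10}.$$
There are $k\ge n/3$ terms.

(b) Put $L=\ln(1+M/n)+\ln(1+M(1-1/n))$. Then $L\ge\ln(1+M)\ge4$. Since $\operatorname{tr}\hat A\le1$,
$$\psi(\hat A)\ge D(\hat A,I/n)\ge\sum_l\chi(n\hat A_{ll}).$$
By (10), (2) and the concavity of the logarithm,
$$\mathbf EF(\hat Z)\ge\mathbf E\sum_i\sum_{l\in\{i,i'\}}\ln\big(1+Mc_l(1-Y_i)\big)\ge L\sum_i\mathbf E(1-Y_i)\ge\frac78kL.$$
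In (11), take $nA_{ll}=1/(1+Mc_l)$ on the pairs with $\theta_i=1$, and $nA_{ll}=1$ elsewhere. A pair with $\theta_i=1$ contributes at most $L+2$, and a pair with $\theta_i=-1$ contributes zero. Therefore
$$G\ge\frac78kL-\frac k2(L+2)\ge\frac{kL}8\ge\frac{n\ln(1+M)}{24}.\qquad■$$

We now choose the parameters, using $M=qn^{3/2}\kappa$. Observe that $\Gamma\le1$ exactly when $\kappa\le\tau$, and that $\Gamma^2=\kappa/\tau$ otherwise.

- If $\Gamma\le1$, take $\gamma^2=\max\{1,\kappa\}/\tau$ and $q=1/(256\gamma^2T_*)$. Then $M=\min\{1,\kappa\}/256$ and $M\gamma=\Gamma/256$.
- If $1<\Gamma<128$, take $\gamma=1$ and $q=1/(256\,\Gamma T_*)$. Then $M=\Gamma/256\le1/2$.
- If $\Gamma\ge128$, take $\gamma=1$ and $q=1/(256T_*)$. Then $M=\Gamma^2/256\ge\Gamma/2\ge64$.

In each case $n^{3/2}q\le2^{-8}$ and $2^{-15}\le T_*q\gamma^2\le2^{-8}$, so (9) holds. In the first two cases, Lemma 6(a) gives $G\ge n\Gamma/7680\ge\mathcal E(T)/7680$. In the third, Lemma 6(b) gives $G\ge\mathcal E(T)/48$.

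For small enough $r_0$, the error averaged over training sets is thus at least $10^{-4}\mathcal E(T)$. Some training set does at least as badly as the average, which proves (i). Part (ii) follows from (i), because (8) holds for every online learner and the averaged learner reads at most $T$ examples. ■

### Proof of Corollary 5

For the upper bound, use Corollary 3 or read the whole training set. For the lower bound, the inequalities $W/n^{3/2}\ge\Delta^2$ and $n\ge\Delta$ give
$$\mathcal E(T)\ge(\ln2)\min\{\Delta,\sqrt{W/T}\}.$$
Suppose $T\le m/2^{16}$ reads suffice. Then Theorem 4 gives $\varepsilon\ge10^{-4}\mathcal E(T)$. Since $\varepsilon\le10^{-5}\Delta$, this forces $T\ge(10^{-4}\ln2)^2\,W/\varepsilon^2$. ■

### Proof of Theorem 6

Write the normalized loss as $\psi+h_t^+$, where $h_t^+=h_t+\frac12\|w\|^2$. Run Algorithm 1 with $p=1$ and with $d_t=(-\sigma_tu_t+\nu w_t)/2$, which has norm at most $1$.

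The function $h_t^+$ is nonnegative, satisfies $h_t^+(sZ)\le s\,h_t^+(Z)$ for $0<s\le1$, and equals $h_t$ at $w=0$. The pair $(X_t,2d_t/\nu')$ is a subgradient of $\zeta h_t^+$ at $Z_t$. The proofs of Lemma 4 and Theorem 1 therefore apply, with $2\rho_t$ in place of $\rho_t$ in (7). They give regret at most $200\sqrt{WT}$.

Put $x=\nu^2\sqrt{WT}$ and $T_1=\lceil1/(W\nu^4)\rceil$. Since $W\nu^4\le1$, we have $\sqrt{WT_1}\le\sqrt2/\nu^2$. If $T\le T_1$, then $x\le\sqrt2$, and the regret is at most $200x/\nu^2=O(\nu^{-2}\ln(1+x))$.

If $T>T_1$, use this algorithm with horizon $T_1$ for the first $T_1$ trials. Afterwards predict the minimizer $Z_t$ of $F_{t-1}=\sum_{i<t}(\psi+h_i^+)$ over $\mathcal K$. Trial $t$ then increases the regret by $F_t(Z_t)-\min F_t$.

On $\mathcal K$ we have $A\preceq I$, so $\psi+\frac12\|w\|^2$ is $1$-strongly convex in the Euclidean norm of the pair $(A,w)$. Hence $\frac t{t-1}F_{t-1}$ is $t$-strongly convex, and it is minimized at $Z_t$. The remainder
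$$F_t-\frac t{t-1}F_{t-1}=h_t-\frac1{t-1}\sum_{i<t}h_i$$
is $(2\sqrt2/\nu)$-Lipschitz. Consequently
$$F_t(Z_t)-\min F_t\le\max_{z\ge0}\left(\frac{2\sqrt2}\nu z-\frac t2z^2\right)=\frac4{\nu^2t}.$$
The total regret is at most $\nu^{-2}\big(200\sqrt2+4\ln(T/T_1)\big)$. Since $x>1$ and $T/T_1\le x^2$, this is $O(\nu^{-2}\ln(1+x))$. ■
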